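# Universal small-step dynamics of the nonconvex Primal-Dual Hybrid Gradient algorithm under block sparsity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether bounded primal iterates of the nonconvex Primal-Dual Hybrid Gradient (PDHG) algorithm, without extrapolation, come to rest when the dual step is fixed and the primal step is made small. For block sparsity constraints and for anisotropic truncated quadratic penalties, they can instead imitate any smooth dynamics. Given the dual step, a smooth vector field on a ball and a tolerance, we construct a strongly convex least squares term such that, for all small primal steps, the rescaled iterates follow that field on every late time window of prescribed length. For sparsity constraints, a single problem with a non-surjective operator does this for all dual steps $s\ge1$, on an open set of starting points. For $\ell_p$ penalties with $0\le p<1$, a $C^1$ data term and any linear operator, the opposite holds: bounded iterates with small primal steps are almost at rest most of the time.

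*Key words:* Primal-Dual Hybrid Gradient algorithm, nonconvex optimization, sparsity constraints, averaging, universality, hysteresis

## 1. Introduction

We consider the problem
$$\min_{x\in\mathbb R^n} f(x)+g(Kx),\qquad g(y)=\sum_{i=1}^m g_0(y_i),\quad y_i\in\mathbb R^d, \tag{1}$$
where $K$ has row blocks $K_1,\dots,K_m$ and $g_0$ is nonconvex. The PDHG algorithm [2, 3] was adapted to such problems in [4, 5]. Without extrapolation it reads
$$\begin{cases} y^{k+1}\in\arg\min_y\{\frac s2\|y-Kx^k\|^2-\langle y,q^k\rangle+g(y)\},\\ q^{k+1}=q^k+s(Kx^k-y^{k+1}),\\ x^{k+1}\in\arg\min_x\{\frac1{2t}\|x-x^k\|^2+\langle Kx,q^{k+1}\rangle+f(x)\}.\end{cases} \tag{2}$$
We call $(x^k,q^k)$ a *state* and a sequence generated by (2) a *run*.

Convergence of (2) and its relatives is known when strong convexity of $f$ compensates for the nonconvexity of $g$ [5], when the second block is smooth [6, 7], or under prox-regularity and subtransversality with a large penalty [8]. For Clarke regular terms, a variant with vanishing steps accumulates at stationary points [9]. When the penalty parameter tends to infinity, the related ADMM approaches a subgradient flow [10].

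Sun, Barrio, Cheng and Jiang [1, Theorem 3.7] state that bounded runs converge whenever $f,g$ are semi-algebraic and $2st\|K\|^2<1$. The right-hand side of their identity (19) has the wrong sign, and nonconvergence is already known for convex bilinear problems [11]. Their condition nevertheless raises a natural question, because it admits every $s$ once $t$ is small. The multipliers may oscillate, but one expects a short primal step to filter the oscillation out. Set
$$\Delta_k:=\max\{\|x^{k+j}-x^k\|:\ 0\le jt\le1\}.$$
*For fixed $s$, does $\Delta_k$ become small along bounded runs as $t\to0$? If not, which motions can persist?*

We give the following answers.

* Let $g_0$ be the constraint $\|y\|_0\le r$ with $1\le r<d$, or the penalty $\min\{\frac12y^\top Hy,1\}$ with $H\succ0$ not a multiple of the identity. Then every smooth vector field can be imitated, up to scale and a prescribed error, with $K=I$ and a strongly convex quadratic $f$ (Theorem 3.5). The problem depends on the field, the accuracy and $s$, but not on $t$.
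* For the sparsity constraint, increasing $s$ is no remedy if $K$ may be non-surjective: one problem serves all $s\ge1$ (Theorem 3.7).
* For $g_0=\lambda|\cdot|^p$ with $0\le p<1$, which covers the test problems and Example 1 of [1], $\Delta_k$ is small outside a set of indices of small density (Theorem 3.9).

Thus the penalized and the constrained forms of sparsity behave in opposite ways.

Our averaging argument is of the classical kind found in [12, 13]. The idea of imitating a vector field by a neural network comes from [14], and a universality theorem for learning dynamics in games is proved in [15]. The new ingredient is that each block of multipliers in (2) acts as a threshold neuron whose input and output directions can be prescribed independently. We know of no earlier universality result for this algorithm.

Section 2 collects the tools, Section 3 proves the three theorems, Section 4 treats an example with two unknowns, and Section 5 concludes.

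## 2. Preliminaries

Throughout, $f$ is $C^1$ and bounded below, and $g_0$ is proper, lower semicontinuous and bounded below. Norms are Euclidean. We write $\operatorname{Sign}(c)=\{\operatorname{sign}c\}$ for $c\ne0$ and $\operatorname{Sign}(0)=[-1,1]$.

### 2.1. Mean multipliers

Put $\mathcal T(z)=s(z-\operatorname{prox}_{g_0/s}(z))$. This set-valued map has nonempty values and a closed graph, and (2) gives
$$q_i^{k+1}\in\mathcal T(K_ix^k+q_i^k/s),\qquad x^{k+1}-x^k=-t\big(\nabla f(x^{k+1})+K^\top q^{k+1}\big). \tag{3}$$
We assume that there are $\vartheta\in[0,1)$ and $C_0$ such that
$$\|q\|\le\vartheta s\|z\|+C_0\qquad\text{for all } q\in\mathcal T(z). \tag{4}$$
For the sparsity constraint this holds with $\vartheta=\sqrt{1-r/d}$. For the other penalties above, $\mathcal T$ is bounded. By (4), bounds on $q^0$ and on $\{x^k\}$ give a bound on $\{q^k\}$ that is independent of $t$.

**Definition 2.1.** A *frozen orbit* at $a\in\mathbb R^d$ is a sequence with $q^{k+1}\in\mathcal T(a+q^k/s)$. We denote by $G(a)$ the closed convex hull of all limits of means $\frac1L\sum_{k=1}^Lq^k$, taken along uniformly bounded families of frozen orbits with $L\to\infty$.

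### 2.2. Limit trajectories

Let $t_j\to0$. For each $j$ take a piece $(x^k,q^k)$, $0\le k\le\lceil T/t_j\rceil$, of a run with step $t_j$, and suppose that all these states lie in one compact set. Let $X_j$ be piecewise linear with $X_j(kt_j)=x^k$, and let $Q_j=q^{k+1}$ on $[kt_j,(k+1)t_j)$.

**Lemma 2.2.** *Along a subsequence, $X_j\to X$ uniformly and $Q_j\to Q$ weakly-$*$ in $L^\infty(0,T)$. The curve $X$, called a limit trajectory, is Lipschitz, and almost everywhere*
$$\dot X=-\nabla f(X)-K^\top Q,\qquad Q_i\in G(K_iX). \tag{5}$$

*Proof.* Compactness and the equation follow from (3). Fix a Lebesgue point $\tau$ of $Q$, a block $i$ and $\varepsilon>0$, and put $a=K_iX(\tau)$.

By Definition 2.1 and compactness, there is $L$ such that every frozen orbit of length $L$ in the given compact set has its mean within $\varepsilon$ of $G(a)$. Since $\mathcal T$ has a closed graph, the same holds with $2\varepsilon$ when $a$ is replaced by varying inputs sufficiently close to $a$.

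For $\tau'>\tau$ close to $\tau$ and $j$ large, divide $[\tau,\tau']$ into groups of $L$ steps, with a negligible remainder. By convexity, the mean of $Q_i$ over $[\tau,\tau']$ is within $2\varepsilon$ of $G(a)$. Let $\tau'\to\tau$ and then $\varepsilon\to0$. □

**Lemma 2.3.** *Let $\mathcal C$ be a compact set of states and let $\Theta(x)$ be Lipschitz on it. Suppose that $\frac{d}{d\tau}\Theta(X)<0$ almost everywhere for each limit trajectory in $\{1\le\Theta\le2\}$. Then, for small $t$, no piece of a run in $\mathcal C$ leads from $\{\Theta\le1\}$ to $\{\Theta\ge2\}$.*

*Proof.* Otherwise take such pieces with $t_j\to0$, each starting at the last visit to $\{\Theta\le1\}$ before the first visit to $\{\Theta\ge2\}$. The steps are $O(t_j)$, so these pieces contain at least $T/t_j$ steps for some fixed $T>0$. Their limit satisfies $\Theta(X(0))=1$ and $1\le\Theta(X)\le2$, which is impossible. □

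### 2.3. Threshold networks

We need a robust form of a known approximation result. Its proof follows Ito [16] and Barron [17].

**Lemma 2.4.** *Let $F\in C_c^\infty(\mathbb R^N;\mathbb R^N)$ and $\varepsilon>0$. There are $\delta>0$ and finitely many triples $(v_i,w_i,c_i)\in\mathbb R^N\times\mathbb R^N\times\mathbb R$ such that, for all $\eta\in\mathbb R^N$,*
$$\Big\|\sum_i\sigma_iv_i-F(\eta)\Big\|\le\varepsilon$$
*whenever the $\sigma_i\in[-1,1]$ are admissible, meaning that $\sigma_i=\operatorname{sign}(\langle w_i,\eta\rangle+c_i)$ if $|\langle w_i,\eta\rangle+c_i|>\delta$.*

*Proof.* We may assume $F\neq0$. Fourier inversion in polar coordinates gives $F(\eta)=\int_{S^{N-1}}F_w(\langle w,\eta\rangle)\,dw$, where
$$F_w(c)=\frac1{2(2\pi)^N}\int_{\mathbb R}\widehat F(\xi w)|\xi|^{N-1}e^{\mathrm i\xi c}\,d\xi .$$
The functions $\xi|\xi|^{N-1}\widehat F(\xi w)$ are bounded in $L^1\cap H^1(\mathbb R)$. Hence $F_w'$ is bounded and integrable, uniformly in $w$. Also $F_w$ vanishes at infinity. Therefore
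$$F(\eta)=\iint\operatorname{sign}(\langle w,\eta\rangle+c)\,\psi(w,c)\,dw\,dc,\qquad \psi(w,c)=\tfrac12F_w'(-c).$$

Draw $m_0$ independent points $(w_i,c_i)$ with density proportional to $\|\psi\|$. Let $v_i$ have the direction of $\psi(w_i,c_i)$ and length $\|\psi\|_{L^1}/m_0$. The law of large numbers holds uniformly over half-spaces, also with a fixed bounded weight [18, Chapters 2.4 and 2.6]. Thus, almost surely and uniformly in $\eta$, the sum with exact signs converges to $F(\eta)$. Likewise, the total length of the $v_i$ with $|\langle w_i,\eta\rangle+c_i|\le\delta$ converges to a quantity that is $O(\delta)$, since $\psi$ is bounded. Choose $\delta$ small and then $m_0$ large. □

## 3. Small-step analysis

### 3.1. Oblique switches

A piecewise smooth gradient can jump across a hypersurface only in the normal direction. The mean multiplier need not obey this rule.

**Definition 3.1.** For a given $s$, the function $g_0$ has an *oblique switch* at $\bar a$ if there are vectors $\bar q,J$ and a $C^1$ function $h$ with $h(\bar a)=0$ such that:

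1. $J$ and $\nu:=\nabla h(\bar a)$ are linearly independent;
2. with $P$ the orthogonal projection onto their span, every $q\in G(a)$ satisfies
$$P(q-\bar q)=-\sigma J+o(1)\quad\text{for some }\sigma\in\operatorname{Sign}(h(a)),$$
uniformly as $a\to\bar a$.

We denote by $J^*,\nu^*$ the basis of that span dual to $J,\nu$.

**Lemma 3.2.** *For $1\le r<d$ and every $s>0$, the indicator function of $\{\|y\|_0\le r\}$ has an oblique switch with error $O(\|a-\bar a\|)$. One can take*
$$\bar a=(2,1,0,\dots,0,A,\dots,A),\qquad h(a)=2a_2-a_1,$$
$$\bar q=\tfrac s{12}(10,9,0,\dots,0),\qquad J=\tfrac s{12}(-2,3,0,\dots,0),$$
*where the last $r-1$ entries of $\bar a$ equal a large constant $A$. For $a$ near $\bar a$, the elements of $G(a)$ vanish in the last $r-1$ entries and are nonnegative in the first two.*

*Proof.* Put $e=q/s$. A frozen step forms $z=e+a$ and *cuts*, that is, sets to zero, $r$ entries of largest modulus. This is the memory recursion of top-$r$ sparsification [19]. Call the last $r-1$ entries large and the others small. All transients below have lengths bounded in terms of $d$ and a bound on the orbit.

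At every step, a small entry of maximal modulus among the small ones is cut. Thus the small parts satisfy $\|\hat e^{+}\|\le\sqrt{1-1/d}\,(\|\hat e\|+3)$. After a transient we have $\|\hat z\|\le C_d$, with $C_d$ depending only on $d$.

Take $A=2C_d+2$. A large entry with $|z_j|>C_d$ is cut. If a large entry is not cut, it exceeds $C_d$ at the next step, and is then cut at every step. Hence, after a transient, exactly one small entry is cut per step. After a further transient, $e_1,e_2\ge0$.

Now $z_1>1$. An entry with $\bar a_j=0$ can therefore be cut at most once in $1/\|a-\bar a\|$ steps. Between these exceptional steps only the first two entries compete. One step makes one of them zero. A pair $(e_1,0)$ is followed by $(0,a_2)$, and a pair $(0,e_2)$ leads to $(a_1,0)$ within three steps. So $(0,a_2)$ is reached within five steps, after which the pair repeats the cycles
$$(0,a_2)\to(a_1,0)\quad\text{if }h(a)>0,\qquad (0,a_2)\to(0,2a_2)\to(a_1,0)\quad\text{if }h(a)<0 .$$
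Either cycle may occur if $h(a)=0$.

The means of these cycles are $(a_1/2,a_2/2)$ and $(a_1/3,a_2)$, and the exceptional steps change them by $O(\|a-\bar a\|)$. At $\bar a$, after multiplication by $s$, they are the first two entries of $\bar q-J$ and $\bar q+J$. Finally, $(-2,3)$ and $(-1,2)$ are linearly independent. □

**Lemma 3.3.** *Let $H\succ0$ not be a multiple of the identity. For every $s>0$, the function $\min\{\frac12y^\top Hy,1\}$ has an oblique switch.*

*Proof.* Put $M=H(H+sI)^{-1}$ and $E(z)=\frac s2z^\top Mz$. With $z=a+q/s$, the new multiplier is $sMz$ if $E(z)<1$, zero if $E(z)>1$, and either one if $E(z)=1$.

Let $h(a)=E((I+M)a)-1$. Choose $\bar a$ with $h(\bar a)=0$ and with nonzero components in two different eigenspaces of $M$. The eigenvalues of $M$ lie in $(0,1)$, so near $\bar a$
$$E(a)<1<E((I+M+M^2)a)<E((I-M)^{-1}a).$$
Without a reset to zero, $z$ would converge geometrically to $(I-M)^{-1}a$. So a reset occurs after a bounded transient.

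From then on the orbit has period 2 and mean $\frac s2Ma$ if $h(a)>0$. It has period 3 and mean $\frac s3M(2I+M)a$ if $h(a)<0$. Either cycle may occur if $h(a)=0$. Taking for $\bar q$ the midpoint of the two means at $\bar a$, we obtain
$$J=\tfrac s{12}M(I+2M)\bar a,\qquad \nu=sM(I+M)^2\bar a .$$
These vectors are independent, because $(1+2\kappa)/(1+\kappa)^2$ is strictly decreasing for $\kappa>0$. □

### 3.2. Universality

We first provide an absorbing set.

**Lemma 3.4.** *Let $K=I$ and $\nabla f(x)=S(x-\bar x)-\bar{\mathbf q}$, where $S$ is symmetric, $S\succeq\lambda I$ and $\lambda\ge2s/(1-\vartheta)$. Put*
$$\Psi=\max\{\|q-\bar{\mathbf q}\|,\lambda\|x-\bar x\|\},\qquad \Psi_*=\frac{2(s\|\bar x\|+2\|\bar{\mathbf q}\|+C_0\sqrt m)}{1-\vartheta}.$$
*For all $t>0$ and $\Psi_0>\Psi_*$, the set $\{\Psi\le\Psi_0\}$ is forward invariant and every run enters it.*

*Proof.* Let $\vartheta'=(1+\vartheta)/2$. From (3) and (4),
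$$\|q^{k+1}-\bar{\mathbf q}\|\le\vartheta'\Psi^k+(1-\vartheta')\Psi_*,\qquad (1+t\lambda)\|x^{k+1}-\bar x\|\le\|x^k-\bar x\|+t\|q^{k+1}-\bar{\mathbf q}\|.$$
Hence $(\Psi^{k+1}-\Psi_*)_+\le\frac{1+t\lambda\vartheta'}{1+t\lambda}(\Psi^k-\Psi_*)_+$. □

Let $V$ be a smooth vector field on $\mathbb R^N$ with $V(\eta)=-\eta$ outside a compact set, and let $\varphi_\tau$ be its flow. Every smooth field on a closed ball has such an extension. The property we seek is
$$\|\eta^{k+j}-\varphi_{\omega tj}(\eta^k)\|\le\varepsilon\qquad\text{whenever }0\le\omega tj\le T. \tag{6}$$
By Gronwall's inequality we can fix $\varepsilon'\in(0,1/3)$ such that every curve with $\|\dot\eta-V(\eta)\|\le3\varepsilon'$ stays within $\varepsilon/2$ of $\varphi_\tau(\eta(0))$ for $0\le\tau\le T$.

**Theorem 3.5 (Universality).** *Suppose that $g_0$ has an oblique switch for the given $s$. Let $V$ be as above and let $\varepsilon,T,R>0$. There exist an integer $m$, a strongly convex quadratic $f$ on $\mathbb R^{dm}$, a point $\bar x$, a matrix $W\in\mathbb R^{dm\times N}$ with orthonormal columns, numbers $\rho,\omega,t_0>0$ and a compact set $\mathcal A$ of states with the following properties. Take $K=I$ and write*
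$$x=\bar x+\rho(W\eta+\zeta),\qquad W^\top\zeta=0.$$

1. *On $\mathcal A$ we have $\|\zeta\|\le\varepsilon$. The interior of $\mathcal A$ contains all states with $\zeta=0$, $\|\eta\|\le R$ and $\|q\|\le R$.*
2. *For every $t>0$, the set $\mathcal A$ is forward invariant and every run enters it.*
3. *If $t\le t_0$, then (6) holds for every $k$ with $(x^k,q^k)\in\mathcal A$.*

*Proof.* *The network.* Apply Lemma 2.4 to $F(\eta)=V(\eta)+\eta$ with tolerance $\varepsilon'$. This gives $\delta$ and triples $(v_i,w_i,c_i)$, $i\le m_0$. Set
$$B_i=J^*v_i^\top+\nu^*w_i^\top,\qquad\text{so that}\qquad B_i^\top J=v_i,\quad B_i^\top\nu=w_i. \tag{7}$$
This is where obliqueness is used.

Choose $\gamma>0$ with $\gamma^2\sum B_i^\top B_i\preceq I$, and write $I-\gamma^2\sum B_i^\top B_i=\sum_{j=1}^Nu_ju_j^\top$. Let $m=m_0+N$, and let $W$ have the blocks
$$W_i=\gamma B_i\quad(i\le m_0),\qquad W_{m_0+j}=\nu^*u_j^\top/\|\nu^*\|\quad(j\le N).$$
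Then $W^\top W=I$ and $W_i^\top=W_i^\top P$. Moreover $W_i^\top J=0$ for $i>m_0$.

*The objective.* Put $c_i=0$ for $i>m_0$, $\bar x_i=\bar a+\rho\gamma c_i\nu^*$ and $\bar{\mathbf q}=(\bar q,\dots,\bar q)$. Define
$$f(x)=\frac\rho2\big(\gamma\|\eta\|^2+\Lambda\|\zeta\|^2\big)-\langle\bar{\mathbf q},x-\bar x\rangle ,$$
where $\Lambda\ge\gamma$ and $\rho$ are still to be chosen. Then $\nabla f=\gamma W\eta+\Lambda\zeta-\bar{\mathbf q}$.

*The absorbing set.* For small $\rho$, Lemma 3.4 applies with $\lambda=\gamma/\rho$, and $\Psi_*$ is bounded independently of $\rho$ and $\Lambda$. Fix $\Psi_0$ larger than this bound, than $\gamma R$ and than $R+\|\bar{\mathbf q}\|$. On $\{\Psi\le\Psi_0\}$, (3) gives
$$(1+t\Lambda/\rho)\|\zeta^{k+1}\|\le\|\zeta^k\|+t\Psi_0/\rho .$$
So $\mathcal A=\{\Psi\le\Psi_0,\ \|\zeta\|\le2\Psi_0/\Lambda\}$ satisfies item 2. Fix $\Lambda$ with $2\Psi_0/\Lambda\le\min\{\varepsilon,\gamma\delta/(2\|\nu\|)\}$. Then item 1 holds.

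*The motion.* Uniformly on $\mathcal A$, as $\rho\to0$, we have $x_i-\bar a=O(\rho)$ and
$$h(x_i)/\rho=\gamma(\langle w_i,\eta\rangle+c_i)+\langle\nu,\zeta_i\rangle+o(1)\qquad(i\le m_0).$$
For small $\rho$, every choice $\sigma_i\in\operatorname{Sign}(h(x_i))$ is therefore admissible in Lemma 2.4. By (5) and Definition 3.1, a limit trajectory of runs in $\mathcal A$ satisfies
$$\rho\dot\eta=-\gamma\eta-W^\top(Q-\bar{\mathbf q})=\gamma\Big(-\eta+\sum_{i\le m_0}\sigma_iv_i+o(1)\Big).$$
Fix $\rho$ so small that the last error is at most $\varepsilon'$, and put $\omega=\gamma/\rho$. Then $\|\omega^{-1}\dot\eta-V(\eta)\|\le2\varepsilon'$.

If (6) failed for steps $t_j\to0$, Lemma 2.2 would give a limit trajectory that deviates from the flow by at least $\varepsilon$ within time $T/\omega$. This contradicts the choice of $\varepsilon'$. □

Since the scale $\rho$ does not depend on $t$, cluster sets of a prescribed shape survive all small steps.

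**Corollary 3.6.** *Suppose that $g_0$ has an oblique switch. Let $\Gamma$ be a compact, asymptotically stable invariant set of $V$ in which every orbit is dense, such as a stable periodic orbit or a stable quasi-periodic torus. For each $\varepsilon>0$ there are a problem as in Theorem 3.5 and a nonempty open set of initial states on which, for all small $t$, the cluster set of $\{\eta^k\}$ is within Hausdorff distance $\varepsilon$ of $\Gamma$.*

*Proof.* Choose $\delta\in(0,\varepsilon/2)$ and $T>1$ such that each orbit starting within $\delta$ of $\Gamma$

* stays within $\varepsilon/2$ of $\Gamma$,
* is within $\delta/2$ of $\Gamma$ at all times $\tau\ge T-1$, and
* passes within $\varepsilon/2$ of every point of $\Gamma$ before time $T$.

Apply Theorem 3.5 with tolerance $\delta/2$ and $R$ large, and start in $\mathcal A$ with $\operatorname{dist}(\eta^0,\Gamma)<\delta$. For small $t$, (6) shows inductively that $\eta^k$ is within $\delta$ of $\Gamma$ at every multiple of $\lfloor T/(\omega t)\rfloor$. Between two such indices the sequence stays within $\varepsilon$ of $\Gamma$ and comes within $\varepsilon$ of each of its points. □

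In Theorem 3.5 the curvature of $f$ is large compared with $s$. The next result treats the opposite regime.

**Theorem 3.7 (One problem for all large dual steps).** *Let $g_0$ be the indicator function of $\{\|y\|_0\le r\}$, $1\le r<d$. Let $\varepsilon,T>0$, and let $R\ge1$ be such that $V(\eta)=-\eta$ for $\|\eta\|\ge R$. Write $x=(\alpha,\xi)\in\mathbb R\times\mathbb R^N$ and take*
$$f(x)=\tfrac12(\alpha-1)^2+\tfrac12\|\xi\|^2.$$
*There are a matrix $K$ and $\rho>0$ such that, for every $s\ge1$, there is $t_0>0$ with the following property. If $t\le t_0$, $\frac12\le\alpha^0\le2$, $\|\xi^0\|\le R\rho\alpha^0$ and $\|q^0\|\le R$, then the run is bounded and $\alpha^k$ is bounded below by a positive constant independent of $t$. Moreover, $\eta^k=\xi^k/(\rho\alpha^k)$ satisfies (6) for all $k$, with $\omega=s/\rho$.*

*Proof.* Here $G=sG_1$, where $G_1$ corresponds to $s=1$ and is positively homogeneous. We use the data of Lemma 3.2 for $s=1$.

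Apply Lemma 2.4, with tolerance $\varepsilon'$, to a compactly supported extension of $V$ from the ball $\|\eta\|\le2R$. Replace each triple by the two triples $\pm(v_i/2,w_i,c_i)$. The conclusion of the lemma is preserved, and the matrices (7) now satisfy $\sum B_i=0$. Define
$$K_ix=\alpha(\bar a+\rho c_i\nu^*)+B_i\xi=\alpha a_i,\qquad a_i:=\bar a+\rho(c_i\nu^*+B_i\eta).$$
Then $h(a_i)=\rho(\langle w_i,\eta\rangle+c_i)$.

Along a limit trajectory with $\alpha>0$ and $\|\eta\|\le2R$, we have $Q_i=s\alpha p_i$ with $p_i\in G_1(a_i)$. By (5),
$$\dot\alpha=1-\alpha-s\alpha\beta,\qquad \beta:=\sum_i\langle\bar a+\rho c_i\nu^*,p_i\rangle,$$
$$\dot\eta=\frac s\rho\Big(\sum_i\sigma_iv_i+O(\rho)\Big)-\Big(\frac1\alpha-s\beta\Big)\eta ,$$
with admissible $\sigma_i$. The terms containing $\bar q$ cancel because $\sum B_i=0$. By the last assertion of Lemma 3.2, $0\le\beta\le C_1$ for small $\rho$, with $C_1$ independent of $s$ and $\rho$.

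Put $\chi=1/(2+2sC_1)$ and $\Theta=\max\{\chi/\alpha,\ \alpha/2,\ \|\eta\|/R\}$. On $\{\Theta\le2\}$ we have $|1/\alpha-s\beta|\le5s(1+C_1)$. Hence we can fix $\rho$, independently of $s\ge1$, so that on this set
$$\|\omega^{-1}\dot\eta-V(\eta)\|\le3\varepsilon'<1 .$$

Now $\dot\alpha>0$ where $\alpha\le\chi$, $\dot\alpha<0$ where $\alpha\ge2$, and $\|\eta\|$ decreases strictly where $\|\eta\|\ge R$. So $\Theta$ decreases strictly in $\{1\le\Theta\le2\}$. Initially $\Theta\le1$. Up to a first exit from $\{\Theta<2\}$, the multipliers are bounded by (4) and the steps are $O(t)$. Lemma 2.3 therefore excludes an exit for small $t$. Property (6) follows as at the end of the proof of Theorem 3.5. □

### 3.3. The $\ell_p$ penalties

Now let $d=1$ and $g_0=\lambda|\cdot|^p$, where $\lambda>0$, $0\le p<1$ and $|0|^0=0$. The matrix $K$ is arbitrary. For $p>0$, two frozen cycles with different means can coexist, so $G$ is multivalued on whole intervals. We show that the resulting hysteresis dissipates energy, as a classical relay does [20].

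We recall the proximal map [21]. Measure $a=K_ix$ and $e=q_i/s$ in units of $y_*=(2\lambda(1-p)/s)^{1/(2-p)}$, and set
$$u(y)=\frac{p\,y^{p-1}}{2(1-p)},\qquad Z(y)=y+u(y)\quad(y\ge1),\qquad z_*=Z(1).$$
With $z=a+e$, the update is $e^+=z$ if $|z|<z_*$. If $z=Z(y)>z_*$, the update *fires* and $e^+=u(y)$. Negative $z$ are treated symmetrically, and both outcomes are allowed at $|z|=z_*$. In particular $|e^+|\le z_*$.

After a firing at $z=z_*+b$, with overshoot $b\ge0$, write $e^+=z_*-D(b)$. Since $-p/2\le u'\le0$, the function $D$ is nondecreasing, satisfies $D(0)=1$, and is Lipschitz with constant $\kappa=p/(2-p)<1$.

**Lemma 3.8.** *For every $R$ there is $C_R$, independent of $T$, such that each limit trajectory on $[0,T]$ with $\|X\|\le R$ satisfies $\int_0^T\|\dot X\|^2\le C_R$.*

*Proof.* By (5),
$$\int_0^T\|\dot X\|^2=f(X(0))-f(X(T))-\sum_i\int_0^TQ_i\,K_i\dot X .$$
Fix a row and let $\bar e$ be the weak limit of $e$. It suffices to bound $\int\bar e\,\dot a$ from below.

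For an integer $\ell\ge1$ let $I_\ell=(1/\ell,1/(\ell-1))$, with $I_1=(1,\infty)$. Consider a maximal time interval $(\tau_1,\tau_2)$ on which $a\in I_\ell$, and a compact subinterval of it. There the discrete inputs lie in a compact subset of $I_\ell$ and change by $o(1)$ per step. After a bounded transient a firing occurs, and every overshoot is at most $a+o(1)$.

Suppose that a firing with overshoot $b$ is followed by the next one after $j$ steps, with overshoot $b'$. Then, up to errors $o(1)$,
$$(j-1)a\le D(b)\le ja,\qquad b'=ja-D(b). \tag{8}$$
We draw three conclusions.

(a) Since $1\le D(b)\le1+\kappa a+o(1)$, the return time $j$ is $\ell$ or $\ell+1$.

(b) Where $\ell a>1+\kappa a$, it is $\ell$. For $\ell\ge2$, this includes a neighbourhood of the right endpoint of $I_\ell$.

(c) If $j=\ell$, then $b'\le\ell a-1+o(1)$, and so $D(b')\le1+\kappa(\ell a-1)+o(1)$. This is less than $\ell a$ by a fixed margin. Hence the next return time is again $\ell$.

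While the return time keeps the value $j$, the recursion for $b$ in (8) is a perturbed contraction with fixed point $Z(ja)-z_*$. The multiplier therefore approaches the cycle $u(ja),\,u(ja)+a,\dots,u(ja)+(j-1)a$, whose mean is
$$\mu_j(a)=u(ja)+\tfrac12(j-1)a .$$
On $I_\ell$ we have
$$0<\tfrac12(1-p)a\le\mu_{\ell+1}(a)-\mu_\ell(a)\le\tfrac12a. \tag{9}$$
Pass to the limit and exhaust $(\tau_1,\tau_2)$ by compact subintervals. By (a) and (c), there is $\tau_*\in[\tau_1,\tau_2]$ such that $\bar e=\mu_{\ell+1}(a)$ almost everywhere on $(\tau_1,\tau_*)$ and $\bar e=\mu_\ell(a)$ almost everywhere on $(\tau_*,\tau_2)$. The intervals $-I_\ell$ are symmetric.

Let $\psi$ be the even Lipschitz function with $\psi(0)=0$ and $\psi'=\mu_\ell$ on $I_\ell$. We have $\dot a=0$ almost everywhere on the set where $a\in\{0,\pm1,\pm\frac12,\dots\}$. Consequently
$$\int_0^T\bar e\,\dot a=\psi(a(T))-\psi(a(0))+\sum\int_{|a(\tau_1)|}^{|a(\tau_*)|}(\mu_{\ell+1}-\mu_\ell)(c)\,dc ,$$
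where the sum runs over the maximal intervals.

If $\tau_1>0$, then $|a(\tau_1)|$ is an endpoint of $I_\ell$. At the left endpoint the corresponding term is nonnegative by (9). At the right endpoint it vanishes, because (b) gives $\tau_*=\tau_1$. At most one interval has $\tau_1=0$, and its term is bounded in terms of $R$ by (9). □

**Theorem 3.9 (Rest for $\ell_p$ penalties).** *Let $g_0=\lambda|\cdot|^p$ with $0\le p<1$, and let $K$ and $s>0$ be arbitrary. For all $R,\varepsilon>0$ there is $t_0>0$ such that, for $t\le t_0$ and every run with $\sup_k\|x^k\|\le R$, the set $\{k:\Delta_k>\varepsilon\}$ has upper density at most $\varepsilon$.*

*Proof.* Suppose that this fails for steps $t_j\to0$, and fix $T>4C_R/\varepsilon^3$. Each offending run contains $\lceil T/t_j\rceil$ consecutive positive indices of which more than $\varepsilon T/t_j$ have $\Delta_k>\varepsilon$. Start the pieces at these windows, and let $X$ be a limit trajectory on $[0,T+2]$.

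For large $j$, each such index gives a unit time interval on which $X$ moves by at least $\varepsilon/2$. On that interval $\int\|\dot X\|^2\ge\varepsilon^2/4$. Each time belongs to at most $1+1/t_j$ of these intervals. Letting $j\to\infty$, we get $C_R\ge\varepsilon^3T/4$, a contradiction. □

## 4. An example with two unknowns

The constructions of Section 3.2 use many blocks, but persistent motion needs only one. Take $K=I$, $s=12$ and
$$\min_{x\in\mathbb R^2,\ \|x\|_0\le1}\ \frac\mu{10}\big(u^2+(16u-v)^2\big)-10x_1-9x_2,\qquad u=2x_2-x_1,\quad v=2x_1+x_2-5 .$$

**Proposition 4.1.** *Let $\mu$ be sufficiently large. For every initial state with $x^0\ne(2,1)$ there are $\delta,t_0>0$ such that, for $t\le t_0$, the run is bounded and $\Delta_k\ge\delta$ for all large $k$.*

*Proof.* By Lemma 3.4, the run is bounded uniformly in $t$ and eventually lies within $O(1/\mu)$ of $(2,1)$. Put $w=|u|+|v|$. By Lemma 3.2, near $(2,1)$ the system (5) reads
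$$\dot u=-\mu(257u-16v)+8\sigma+O(w),\qquad \dot v=-\mu(v-16u)-\sigma+O(w),$$
with $\sigma\in\operatorname{Sign}(u)$ and constants independent of $\mu$.

A constant solution satisfies $\mu u=-8\sigma+O(w)$ and $\mu v=-129\sigma+O(w)$. For large $\mu$ this gives $w=O(|\sigma|/\mu)$, and then $u\sigma<0$ unless $\sigma=0$. Since $u\sigma\ge0$, the only possible constant solution in this region is $(2,1)$.

Fix such a $\mu$ and let $U=|u|+v^2$. Where $u\ne0$, we have $\dot U=8+O_\mu(w)$. Almost everywhere on $\{u=0\}$ we have $\dot u=0$. There $\sigma=-2\mu v+O(|v|)$, and so $\dot U=2v^2(\mu+O(1))$. Thus $U$ increases strictly in a punctured neighbourhood of $(2,1)$.

Apply Lemma 2.3 to $\Theta=3-U/c$, with $c>0$ small and $2c\le U(x^0)$. For small $t$ we obtain $U(x^k)>c$ for all $k$. If $\Delta_k$ tended to zero along late indices of runs with $t_j\to0$, Lemma 2.2 would give a constant solution with $U\ge c$. This is impossible. □

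The data of this example are semi-algebraic, the runs are bounded, and $2st\|K\|^2<1$ for small $t$. So it contradicts Theorem 3.7 of [1], by a margin that does not shrink with $t$.

## 5. Conclusions

Boundedness, semi-algebraicity and a short primal step do not make the nonconvex PDHG algorithm settle. One oblique jump of the mean multiplier allows it to imitate arbitrary smooth dynamics on suitable least squares problems. Such jumps occur for every block sparsity constraint with $1\le r<d$ and for every anisotropic truncated positive definite quadratic. For $\ell_p$ penalties with $0\le p<1$, bounded runs with small primal steps are almost at rest most of the time, although we do not claim that they converge.

All thresholds $t_0$ come from compactness and are not explicit. We also leave open whether universality holds for a single global cardinality constraint, for which Proposition 4.1 gives only persistent motion.
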